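# MOMENT-BASED OSCILLATION OF MIXTURES WITHOUT TOTAL POSITIVITY

Claude

*Autonomous unpublished manuscript*

Let $P$ be a mixing distribution with more than $p$ components and $2p-1$ finite moments, and let $Q_p$ be the $p$-point distribution that shares those moments. Lindsay and Roeder used total positivity of the component densities to show that the two mixtures cross exactly $2p$ times. We find all location families $f(x-\theta)$ for which this conclusion is true. It holds for every $P$ if and only if each linear combination of $f^{(2p-1)}$ and $f^{(2p)}$ has at most $2p$ sign changes. For smooth $f$, this says that $f^{(2p-1)}$ consists of $2p$ log-concave lobes. For every $p$, the condition admits kernels that are not totally positive even of order 3. If $P$ is restricted to $p+1$ components, the necessary and sufficient condition is that $f^{(2p)}$ have $2p$ sign changes, which is true of all Student and stable densities. A version of the first condition is sufficient in regular one-parameter families with polynomial moments, provided the two mixtures differ.

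**1. Introduction.** Given densities $f(x;\theta)$ and a probability measure $P$ on the parameter space, write

$$g(x;P)=\int f(x;\theta)\,dP(\theta) \tag{1}$$

for the mixture density and $G(x;P)$ for its distribution function. One way to judge whether $p$ components are enough is to fit a $p$-point distribution $Q_p$ by the equations

$$E[X^k;P]=E[X^k;Q_p],\qquad k=0,\ldots,2p-1, \tag{2}$$

and to inspect the residual $\Delta=g(\cdot;P)-g(\cdot;Q_p)$.

For $p=1$ and exponential families, Shaked (1980) found that $\Delta$ has the sign pattern $(+,-,+)$. Lindsay and Roeder (1997, Theorem 3.2) proved for every $p$ that, if the kernel is strictly totally positive and $\Delta\not\equiv0$, then $\Delta$ has exactly $2p$ sign changes. Their lower bound comes from (2), and their upper bound uses total positivity of order $2p+1$. Total positivity also underlies the crossing results of Boland, Proschan and Tong (1989). The zero counts for normal mixtures in Kalai, Moitra and Valiant (2010) and Zhang and Zhang (2026) use the variation diminishing property of the normal kernel. Kemperman (1991) gave necessary and sufficient conditions for a different property, a bound on the number of modes.

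Our starting point is that moment matching also helps with the upper bound. Total positivity can then be replaced by a condition on two derivatives. For a location family with an arbitrary density $f$, and with $Q_p$ matched to the moments of $P$, we prove the following.

- There are exactly $2p$ sign changes for every $P$ if and only if every combination $\alpha f^{(2p-1)}+\beta f^{(2p)}$ has at most $2p$ (Theorem 4.2).
- There are exactly $2p$ sign changes for every $(p+1)$-point $P$ if and only if $f^{(2p)}$ has at most $2p$ (Theorem 4.5).
- If $f^{(2p-1)}$ has at most $2p-1$ sign changes and $f'$ is bounded and continuous, then $\Delta$ alternates weakly in sign at $2p-1$ points determined by the support of $Q_p$ (Theorem 4.6).

For no fixed $p$ does the first condition imply total positivity of order 3. Imposed for all $p$ at once, it is equivalent to total positivity of all orders (Corollary 4.7).

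Section 3 proves sufficiency for regular one-parameter models, including the normal, gamma, Poisson and binomial. It also shows that $\Delta$, divided by a known function, is piecewise monotone. Necessity is proved only for location families, in Section 4. Section 5 allows an unknown normal variance, and Section 6 gives examples.

## 2. Background.

2.1. *Sign changes.* Let $S(a)$ be the number of sign changes of a function $a$, with zero values discarded. Let $\phi_\varepsilon$ be the $N(0,\varepsilon)$ density, and put $a_\varepsilon=a*\phi_\varepsilon$. If $a$ is a finite signed measure, a bounded or integrable function on $\mathbb R$, or a combination of distributional derivatives of these, we define $S(a)=\sup_\varepsilon S(a_\varepsilon)$, in the manner of Kwaśnicki (2020). For functions and measures this is the usual count with null sets ignored. We use three standard facts.

(F1) A bound $S\le k$ is preserved under pointwise limits.

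(F2) If $a\neq0$ is a finite signed measure or a function of polynomial growth, then $a_\varepsilon$ has at most $S(a)$ zeros, counted with multiplicity [Karlin (1968), Chapter 5].

(F3) Let $a$ be differentiable and tend to 0 at $\pm\infty$. If $a$ alternates strictly in sign at $k$ increasing points, then $a'$ does so at $k+1$ points, starting with the same sign.

2.2. *The models.* The sample space $\mathcal T$ is an interval with Lebesgue measure or a set of consecutive integers with counting measure. Accordingly, $\partial$ denotes the derivative or the forward difference in $x$. The parameter space $\Omega$ is an open interval, and we set $f(x;\theta)=0$ for $\theta\notin\Omega$. The model is *regular* if the following hold wherever $\partial f$ is defined.

- The functions $f$ and $\partial f$ are jointly continuous, and continuously differentiable in $\theta$, for $\theta\in\Omega$. They are bounded when $x$ is confined to a compact subset of $\mathcal T$, and tend to 0 as $\theta\to\pm\infty$.
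- For each $x$, the functions $f(x;\cdot)$ and $\partial f(x;\cdot)$ are linearly independent.
- The likelihood ratio is monotone: $f(x;\theta)\,\partial f(x;\theta')\ge f(x;\theta')\,\partial f(x;\theta)$ for $\theta<\theta'$.

Our substitute for total positivity is

$$S\Big(\frac{d^{\,n-1}}{d\theta^{\,n-1}}\big[\alpha f(x;\cdot)+\beta\,\partial f(x;\cdot)\big]\Big)\le n\quad\text{for all }x,\alpha,\beta. \tag{$L_n$}$$

For a location family $f(x-\theta)$ we assume only that $f$ is a probability density. Then $(L_n)$ reads $S(\alpha f^{(n-1)}+\beta f^{(n)})\le n$. It implies

$$S(f^{(n)})\le n. \tag{$B_n$}$$

By (F3), $(L_n)$ implies $(L_k)$ and $(B_n)$ implies $(B_k)$ for $1\le k\le n$. If $f(x-\theta)$ is totally positive of order $n+1$, then $(L_n)$ holds. Indeed, $\alpha\phi_\varepsilon^{(n-1)}+\beta\phi_\varepsilon^{(n)}$ has at most $n$ sign changes, and convolution with $f$ cannot add any.

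Condition $(L_1)$ says that $f_\varepsilon'/f_\varepsilon$ crosses each level at most once. This ratio is then monotone, and integrability makes $f_\varepsilon$ log-concave. Hence, if a density $f$ satisfies $(L_n)$, the model $f_\varepsilon(x-\theta)$ is regular and satisfies $(L_n)$.

2.3. *Divided differences and moments.* Let $A$ be a list of $k$ real points, with repetitions allowed. Write $[A]h$ for the divided difference of $h$ on $A$, and put $\omega_A(t)=\prod_{a\in A}(t-a)$. Newton's formula is

$$h(t)=q_A(t)+\omega_A(t)\,[A,t]h, \tag{3}$$

where $q_A$ is a polynomial of degree at most $k-1$ whose coefficient of $t^{k-1}$ is $[A]h$. Also, $[A]h=\int h^{(k-1)}dM_A/(k-1)!$ for a probability measure $M_A$, the B-spline. Total positivity of B-splines [Karlin (1968), Chapter 10] gives a fourth fact.

(F4) For $x_1<\cdots<x_N$, the sequence $[x_i,\ldots,x_{i+r}]h$, $i=1,\ldots,N-r$, has at most $S(h^{(r)})$ sign changes.

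Throughout, $P$ has more than $p$ support points and finite moments through order $2p-1$. Then there is a unique $p$-point distribution $Q_p$, the Gauss quadrature of $P$, with

$$\int\theta^k\,dQ_p=\int\theta^k\,dP,\qquad k=0,\ldots,2p-1, \tag{4}$$

and it depends continuously on these moments [see Lindsay (1989)]. Equations (2) and (4) are equivalent when $E[X^k;\theta]$ is a polynomial of degree $k$ in $\theta$ for $k\le 2p-1$. This is so for quadratic variance exponential families in the mean parameter, and for location families with enough moments. We take (4) as the definition of $Q_p$, which allows heavy-tailed $f$.

Let $T$ list each support point of $Q_p$ twice, so that $\omega_T\ge0$. By (3) and (4), for smooth $h$ with $h(t)=O(|t|^{2p-1})$ at infinity,

$$\int h\,d(P-Q_p)=\int [T,t]h\;\omega_T(t)\,dP(t). \tag{5}$$

**3. One-parameter models.** If $h^{(r)}$ has $r+1$ sign changes, Rolle's theorem allows $h$ to cross a polynomial of degree less than $r$ as many as $2r+1$ times. The first lemma lowers this to $r+1$ when $h$ vanishes at infinity.

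The proof closes the line into a circle, as in projective Sturm theory [Ovsienko and Tabachnikov (1996)]. It uses trigonometric divided differences [Lyche and Winther (1979)] and the knot insertion argument of Lane and Riesenfeld (1983).

LEMMA 3.1. *Let $h$ be bounded, not almost everywhere zero, and tend to $0$ at $\pm\infty$. Suppose that $S(h^{(r)})\le r+1$ for some $r\ge0$. Then, for every $\varepsilon>0$ and every polynomial $q$ of degree less than $r$, the function $h_\varepsilon-q$ has at most $r+1$ zeros, counted with multiplicity.*

PROOF. For $r=0$ we have $q=0$, and (F2) applies. Let $r\ge1$. Normal smoothing maps the polynomials of degree less than $r$ onto themselves. By (F2), we may therefore replace $h$ by $h_{\varepsilon/2}$ and prove only that $S(h-q)\le r+1$. Now $h$ is analytic and all its derivatives vanish at $\pm\infty$. Suppose, to the contrary, that $u=h-q$ alternates strictly at points $x_1<\cdots<x_{r+3}$.

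*Step 1: reduction to compact support.* The function $v=h^{(r)}$ has constant sign near each end of the line. Integrating $r$ times from either end, with Tonelli's theorem, gives the absolutely convergent representations

$$(r-1)!\,h(t)=\int_{-\infty}^t(t-s)^{r-1}v(s)\,ds=-\int_t^\infty(t-s)^{r-1}v(s)\,ds. \tag{6}$$

Thus $v$ annihilates the polynomials of degree less than $r$. Put

$$v_R=v\,1_{[-R,R]}+|v|\,\rho_R\,1_{[-1,1]},$$

where the polynomial $\rho_R$, of degree less than $r$, is chosen so that $v_R$ also annihilates them. The Gram matrix $\big(\int_{-1}^1s^{i+j}|v|\,ds\big)_{0\le i,j<r}$ is invertible, so $\rho_R$ exists and tends to 0 as $R\to\infty$. Hence $S(v_R)\le r+1$ for large $R$.

Define $h_R$ from $v_R$ by (6). It has compact support and converges pointwise to $h$, so $h_R-q$ alternates at the $x_i$ for large $R$. We may therefore assume that $h$ has compact support and a piecewise continuous $r$th derivative.

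*Step 2: a periodic alternating sequence.* Set $\zeta_i=\arctan x_i$, and extend this to an increasing sequence indexed by $\mathbb Z$ through $\zeta_{i+r+3}=\zeta_i+\pi$. Let $U(\zeta)=(\cos\zeta)^{r-1}u(\tan\zeta)$. Since $U(\zeta+\pi)=(-1)^{r+3}U(\zeta)$, the values $U(\zeta_i)$ alternate over all $i\in\mathbb Z$.

For $y_0<\cdots<y_r<y_0+\pi$, none a pole of the tangent, define

$$D(y_0,\ldots,y_r)=\sum_j\frac{U(y_j)}{\prod_{l\ne j}\sin(y_j-y_l)}=\frac{[\tan y_0,\ldots,\tan y_r]u}{\prod_l\cos y_l}. \tag{7}$$

The two forms agree because $\sin(y-y')=\cos y\cos y'\,(\tan y-\tan y')$. Call $r+1$ consecutive points of the sequence a *window*. On a window, every term of the sum in (7) has the sign of $U(y_r)$. So the values of $D$ on successive windows alternate, with $r+3$ sign changes per period.

*Step 3: inserting points.* Given distinct $t_0,\ldots,t_{r+1}$, let $d_j$ be the divided difference of $u$ with $t_j$ omitted. The recurrence for divided differences gives

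$$(t_{r+1}-t_0)d_j=(t_j-t_0)d_{r+1}+(t_{r+1}-t_j)d_0.$$

Take $y_0<\cdots<y_{r+1}<y_0+\pi$, and let $D_j$ be the value of $D$ with $y_j$ omitted. With $t_l=\tan y_l$, the identity becomes

$$\sin(y_{r+1}-y_0)D_j=\sin(y_j-y_0)D_{r+1}+\sin(y_{r+1}-y_j)D_0. \tag{8}$$

For $1\le j\le r$, all three sines are positive.

Insert one new point into the sequence, together with its translates by multiples of $\pi$. The span of an old window contains at most one new point. By (8), its value is either that of the new window with the same left end, or a positive combination of that value and the next one.

Given an alternating selection of old windows, choose for each one a new window of the same sign from these candidates. The chosen windows occur in nondecreasing order, and successive ones are distinct because their signs differ. Thus the alternation survives, with each left end moved by at most one place.

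*Step 4: counting.* Insert the arctangents of $2r$ points, of which $r$ lie to the left and $r$ to the right of both the support of $h$ and all the $x_i$. A window that straddles a pole of the tangent now consists of inserted points. At these points $u=-q$, so the window has value 0.

Between two successive poles, the window values are, up to a common sign, positive multiples of consecutive $r$th divided differences of $h$. By (F4) they have at most $r+1$ sign changes. Allowing one more at each pole gives at most $r+2$ per period.

By Steps 2 and 3, however, there are at least $(r+3)L-1$ sign changes within $L+O(1)$ periods. This is impossible for large $L$. □

Now let $f_\varepsilon(x;\cdot)=f(x;\cdot)*\phi_\varepsilon$ and $F_A(x)=[A]f_\varepsilon(x;\cdot)$. If $\mathcal T$ is discrete, zeros in $x$ are counted after linear interpolation between the integers.

LEMMA 3.2. *Let the model be regular and satisfy $(L_n)$, and let $A$ be a list of $k$ points, $1\le k\le n$. Let $\mu$ be a finite signed measure that annihilates the polynomials of degree at most $k-2$, with $\omega_A\,d\mu$ nonnegative and nonzero. Put $F=\int f_\varepsilon(\cdot;\theta)\,d\mu(\theta)$. Then*

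$$F_A\,\partial F-F\,\partial F_A>0. \tag{9}$$

*Moreover, $F_A$ has at most $k-1$ zeros and $F$ has at most $k$. If $F$ has $k$ zeros, it is positive to the right of the last one.*

PROOF. Fix $x$, and set

$$W_{A,t}=F_A\,\partial F_{A,t}-F_{A,t}\,\partial F_A.$$

We first show that $W_{A,t}>0$ for all $A$ and $t$. If $W_{A,t}=0$, some nontrivial combination $h=\alpha f_\varepsilon(x;\cdot)+\beta\,\partial f_\varepsilon(x;\cdot)$ has $[A]h=[A,t]h=0$. By (3), $h-q_A$ then has $k+1$ zeros, counted with multiplicity, while $\deg q_A\le k-2$. Since $(L_k)$ holds, this contradicts Lemma 3.1 with $r=k-1$. By continuity, $W_{A,t}$ has one sign on $\mathbb R^{k+1}$.

For $k=1$ this sign is positive, because normal smoothing preserves the monotone likelihood ratio. For $k\ge2$, write $A=(A',a)$ and use the recurrence

$$F_{A',a,t}=\frac{F_{A',t}-F_{A',a}}{t-a}.$$

Since $f_\varepsilon(x;t)\to0$ as $t\to\infty$, induction gives $tF_{B,t}\to-F_B$ for every nonempty list $B$. The same holds for $\partial F_{B,t}$. Therefore

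$$t^2W_{A,t}=\frac{t^2}{t-a}\big(F_A\,\partial F_{A',t}-F_{A',t}\,\partial F_A\big)\longrightarrow W_{A',a},$$

and the sign is positive for every $k\le n$.

Next take $h=F_A(x)\,\partial f_\varepsilon(x;\cdot)-\partial F_A(x)\,f_\varepsilon(x;\cdot)$. Then $[A]h=0$ and $[A,t]h=W_{A,t}$. Integrating (3) against $\mu$ shows that the left side of (9) equals $\int W_{A,t}\,\omega_A(t)\,d\mu(t)$, which is positive.

Finally, suppose that two functions of $x$ satisfy $U\,\partial V-V\,\partial U>0$. In the discrete case, this expression is the Wronskian of their linear interpolants on $[x,x+1]$. In both cases $U$ and $V$ have no common zero, and $V/U$ increases strictly on every interval where $U\ne0$. So $V$ has at most one more zero than $U$. If it has exactly one more, then to the right of its last zero it has the sign that $U$ has on its last interval.

Apply this along the chain $F_{a_1},F_{a_1,a_2},\ldots,F_A,F$, whose first member is positive. □

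THEOREM 3.3. *Let the model be regular and satisfy $(L_n)$. Let $\sigma$ be a finite signed measure on $\Omega$ with $S(\sigma)\le n$ that annihilates the polynomials of degree at most $n-2$. Then $\int f(x;\theta)\,d\sigma(\theta)$ has at most $n$ sign changes.*

PROOF. Assume $\sigma\ne0$. The analytic function $\sigma_\varepsilon$ annihilates the same polynomials and changes sign on a set $A$ of $k\le n$ points. If $k\ge1$, Lemma 3.2 applies to one of $\pm\sigma_\varepsilon$. Hence

$$\int f_\varepsilon(x;\theta)\sigma_\varepsilon(\theta)\,d\theta=\int f_{2\varepsilon}(x;\theta)\,d\sigma(\theta)$$

has at most $k$ sign changes. This is also true if $k=0$. Let $\varepsilon\to0$, and use bounded convergence and (F1). □

For a location family and $n=1$, this is the property of log-concave densities behind Ibragimov's (1956) theorem on unimodality.

THEOREM 3.4. *Let the model be regular and satisfy $(L_{2p})$. Put $\psi(x)=[T]f(x;\cdot)$, which depends on $P$ only through the support of $Q_p$.*

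(a) *We have $S(\Delta)\le2p$, $S(\psi)\le 2p-1$ and $\psi\,\partial\Delta-\Delta\,\partial\psi\ge0$. Thus $\Delta/\psi$ is nondecreasing on every interval where $\psi$ keeps a strict sign.*

(b) *If (2) holds and $\Delta\not\equiv0$, then $\Delta$ has exactly $2p$ sign changes, in the order $(+,-,\ldots,-,+)$. In that case $G(\cdot;P)-G(\cdot;Q_p)$ has exactly $2p-1$, in the order $(+,-,\ldots,+,-)$.*

PROOF. Apply Lemma 3.2 with $A=T$ and $\mu=P-Q_p$, for which $\omega_T\,d\mu=\omega_T\,dP$. As $\varepsilon\to0$, the functions $F,\partial F,F_T,\partial F_T$ converge pointwise to $\Delta,\partial\Delta,\psi,\partial\psi$. This proves (a).

The lower bound in (b) is that of Lindsay and Roeder. If $S(\Delta)<2p$, some polynomial of degree less than $2p$ has the sign of $\Delta$ wherever $\Delta\ne0$, contrary to (2). So $\Delta$ alternates at $2p+1$ points. For small $\varepsilon$, $F$ has the same signs at these points, and Lemma 3.2 makes the last sign positive.

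The statement on distribution functions follows by the proof of Theorem 3.3 of Lindsay and Roeder (1997), which uses only this sign pattern and (2). □

REMARK. The normal, gamma, Poisson and binomial models are regular, and Theorem 3.4 covers them. Write $h=\alpha f+\beta\,\partial f$, as a function of the mean or the success probability $\theta$.

- For the normal and the gamma, $h^{(n-1)}$ is a positive function times a polynomial of degree at most $n$, in $\theta$ and in $1/\theta$ respectively. In the gamma case the extension by zero is smooth.
- For the Poisson, $h$ is a combination of $\theta_+^{x+1}e^{-\theta}$ and its derivative. This function generates a totally positive location kernel, so $(L_n)$ holds by Section 2.2.
- For the binomial with $N$ trials, $h^{(N+1)}$ is a combination of $\delta_0^{(i)}$, $0\le i\le N-x$, and $\delta_1^{(j)}$, $0\le j\le x+1$. Its smoothing is $\phi_\varepsilon$ times an exponential polynomial with $N+3$ terms, so $(L_{N+2})$ holds. For $2p>N$, (2) forces $\Delta\equiv0$.

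We do not claim that every strictly totally positive kernel, in every parametrization, satisfies $(L_n)$.

**4. Location mixtures.** Let $f$ be any probability density on $\mathbb R$, so that $\Delta=f*(P-Q_p)$ and $F_A(x)=[A]f_\varepsilon(x-\cdot)$. We say that *exact oscillation* holds for $P$ if both sign patterns in Theorem 3.4(b) hold.

LEMMA 4.1. *For every $f$ and $P$, $S(\Delta)\ge2p$. If $S(\Delta)\le2p$, exact oscillation holds.*

PROOF. Let

$$K(s)=\frac1{(2p-1)!}\int(t-s)_+^{2p-1}\,d(P-Q_p)(t).$$

By (4), $(t-s)_+$ may be replaced here by $(s-t)_+$. So $K$ is continuous and vanishes at $\pm\infty$. The smoothing of $(t-s)_+^{2p-1}$ has a positive derivative of order $2p$ in $t$, so (5) gives $K_\varepsilon>0$.

The positive function $f*K_\varepsilon$ and all its derivatives vanish at $\pm\infty$. Its derivatives of orders $2p-1$ and $2p$ are the smoothings of $G(\cdot;P)-G(\cdot;Q_p)$ and of $\Delta$. By (F3) these alternate at $2p$ and $2p+1$ points respectively, starting with $+$. Also by (F3), the first has at most $2p-1$ sign changes if the second has at most $2p$. Let $\varepsilon\to0$. □

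THEOREM 4.2. *For a probability density $f$ and an integer $p\ge1$, the following are equivalent.*

(i) *$f$ satisfies $(L_{2p})$.*

(ii) *Exact oscillation holds for every $P$ with more than $p$ support points and $2p-1$ finite moments.*

(iii) *Exact oscillation holds for every $P$ with $p+2$ support points.*

PROOF. Under (i), Theorem 3.4(a) applies to the model $f_\varepsilon(x-\theta)$ and gives $S(\Delta_\varepsilon)\le2p$ for each $\varepsilon$. Lemma 4.1 then gives (ii), which contains (iii).

Assume (iii). Fix a distribution $P_0$ with $p+1$ support points, let $T_0$ be its list $T$, and put $c=\int\omega_{T_0}\,dP_0>0$. Let $P^\eta$ be the image of $P_0$ under multiplication by $\eta>0$. For $R\ne0$ and $\kappa>0$, take

$$P=(1-w)P^\eta+w\,\delta_R,\qquad w=\kappa\,\eta^{2p}|R|^{1-2p}.$$

For small $\eta$ this is a distribution with $p+2$ support points.

After rescaling by $1/\eta$, the moments of $P$ through order $2p-1$ differ from those of $P_0$ by $O(\eta)$. Hence $T/\eta\to T_0$ as $\eta\to0$. Applying (5) to $h=f_\varepsilon(x-\cdot)$ gives

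$$\frac{\Delta_\varepsilon(x)}{\eta^{2p}}\longrightarrow\frac{c\,f_\varepsilon^{(2p)}(x)}{(2p)!}+\frac{\kappa}{|R|^{2p-1}}\Big[f_\varepsilon(x-R)-\sum_{k<2p}\frac{(-R)^k}{k!}f_\varepsilon^{(k)}(x)\Big]. \tag{10}$$

As $R\to\pm\infty$, the second term tends to $\pm\kappa f_\varepsilon^{(2p-1)}(x)/(2p-1)!$. Two uses of (F1) give $S(f_\varepsilon^{(2p)}+\lambda f_\varepsilon^{(2p-1)})\le2p$ for every $\lambda\ne0$. The remaining combinations are limits of multiples of these, so (i) holds. □

The condition can be read from the graph of a single derivative.

PROPOSITION 4.3. *Suppose that, as a distribution,*

$$f^{(n-1)}=w_1-w_2+\cdots+(-1)^{n-1}w_n,$$

*where the $w_j$ are integrable log-concave functions carried by nonoverlapping intervals, ordered from left to right. Then $(L_n)$ holds. The converse is true if $f$ has $n$ continuous integrable derivatives.*

PROOF. Put $w=f^{(n-1)}$ and $E=e^{\lambda x}w$, so that $w'+\lambda w=e^{-\lambda x}E'$. Each $e^{\lambda x}w_j$ is log-concave and so is unimodal or monotone. The signs of the measure $E'$ therefore form a subsequence of $(+,-),(-,+),(+,-),\ldots$, with $n$ pairs. This sequence has $n$ sign changes, which proves $(L_n)$.

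For the converse, note that $w$ vanishes at $\pm\infty$. Each component of $\{w\ne0\}$ contains a sign change of $w'$, so there are at most $n$ components. By (F3) there are exactly $n$, with signs alternating from $+$.

Suppose that $w'/w$ fails to be nonincreasing on one component. Then it contains points $a<b$ with $(w'/w)(a)<-\lambda<(w'/w)(b)$ for some $\lambda\ne0$. By reflection, assume $\lambda>0$. Now $E$ vanishes at the left end of every component and at the right end of every component but the last. So each of the first $n-1$ components contains a sign change of $E'$.

On the exceptional component, $|E|$ rises somewhere before $a$, falls at $a$ and rises at $b$. It then falls again unless the component is the last. This adds two sign changes, so $S(E')\ge n+1$, a contradiction. □

EXAMPLE. *For every $p$, some density satisfies $(L_{2p})$ although its location kernel is not totally positive of order 3.*

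Let $m=\max(2p-1,4)$, and let $f$ be the B-spline of degree $m$ with knots $0,1,1+\eta,\ldots,1+m\eta$. Its $m$th derivative consists of $m+1$ alternating steps. So $(L_{m+1})$ holds, and with it $(L_{2p})$. On $(0,1+\eta)$, $f$ is a positive multiple of

$$u(x)=x^m-c\,(x-1)_+^m,\qquad c=\prod_{j=1}^m\frac{1+j\eta}{j\eta}.$$

Total positivity of order 3 would imply, on letting the arguments coalesce, that $H=\det(u^{(i+j)})_{i,j=0}^2\le0$ on $(1,1+\eta)$.

Evaluate at $x=1+d$, where $d=c^{-1/(m-7/2)}=o(\eta)$ as $\eta\to0$. Then $cd^{m-3}\to0$ and $cd^{m-4}\to\infty$. So $u,u',u'',u'''$ tend to the corresponding derivatives of $x^m$ at 1, while $u^{(4)}\to-\infty$. Since $uu''-u'^2\to-m$,

$$H=u^{(4)}(uu''-u'^2)+O(1)\to+\infty.$$

Thus total positivity fails for small $\eta$. For small $\varepsilon$, $f_\varepsilon$ is a positive analytic example.

We turn to the weaker condition $(B_n)$, which permits heavy tails.

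LEMMA 4.4. *Let $f$ satisfy $(B_n)$, and let $B$ be a list of $k+1$ points, $1\le k\le n$. Then $F_B$ has exactly $k$ zeros, all simple, and is positive to the right of the last. At each zero $z$, $F_{B,t}(z)F_B'(z)<0$ for all real $t$.*

PROOF. Write $B=(A,b)$. Suppose that $F_B(z)=0$, and put $h=f_\varepsilon(z-\cdot)$. By (3), $h-q_A$ vanishes on $B$. Here $q_A$ has degree at most $k-1$, and its coefficient of $t^{k-1}$ is $F_A(z)$.

Lemma 3.1 with $r=k-1$ shows that $F_A(z)\ne0$. With $r=k$, it shows that $h-q_A$ has no zeros beyond $B$, multiplicities included. Hence

$$F_{B,t}(z)=\frac{h(t)-q_A(t)}{\omega_B(t)},$$

extended continuously to all $t$, never vanishes. Letting $t\to\infty$ shows that its sign is opposite to that of $F_A(z)$.

Translating all points of $B$ together gives $F_B'=-\sum_{s\in B}F_{B,s}$. So $F_B'(z)$ is nonzero and has the sign of $F_A(z)$. This proves the last assertion. It also shows that $F_A$ vanishes between consecutive zeros of $F_B$. By induction on $k$, $F_B$ has at most $k$ zeros.

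Finally, $F_B=(-1)^k(f_\varepsilon*M_B)^{(k)}/k!$, so (F3) supplies $k$ zeros and the sign on the right. □

THEOREM 4.5. *Exact oscillation holds for every $P$ with $p+1$ support points if and only if $f$ satisfies $(B_{2p})$.*

PROOF. For such $P$, the nonzero measure $P-Q_p$ has at most $2p+1$ atoms and annihilates the polynomials of degree less than $2p$. It is therefore a multiple of a divided difference on $2p+1$ points. Sufficiency follows from Lemmas 4.4 and 4.1. For necessity, use (10) with $\kappa=0$, and (F1). □

THEOREM 4.6. *Let $f$ satisfy $(B_{2p-1})$ and have a bounded continuous derivative. Fix $\theta_1<\cdots<\theta_p$, let $T$ list each of them twice, and put $\psi(x)=[T]f(x-\cdot)$. There are zeros $z_1<\cdots<z_{2p-1}$ of $\psi$ such that*

$$(-1)^j\Delta(z_j)\ge0,\qquad j=1,\ldots,2p-1,$$

*for every $P$ whose $Q_p$ has support $\{\theta_1,\ldots,\theta_p\}$. If $f$ is a normal smoothing of a density satisfying $(B_{2p-1})$, then $\psi$ has no other zeros and the inequalities are strict.*

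PROOF. By Lemma 4.4, $\psi_\varepsilon=F_T$ has exactly $2p-1$ zeros $z_j(\varepsilon)$, and $F_{T,t}(z_j(\varepsilon))$ has sign $(-1)^j$ for all $t$. Formula (5) gives $(-1)^j\Delta_\varepsilon(z_j(\varepsilon))>0$. No smoothness of $f$ was needed for this, so the last sentence of the theorem is proved.

In general, $\psi$ is bounded and continuous, with $S(\psi)=2p-1$. Choose $y_0<\cdots<y_{2p-1}$ at which it alternates strictly. For small $\varepsilon$, $z_j(\varepsilon)\in(y_{j-1},y_j)$. Along a subsequence that does not depend on $P$, each $z_j(\varepsilon)$ converges to a zero $z_j\in(y_{j-1},y_j)$ of $\psi$. Since $\Delta_\varepsilon\to\Delta$ uniformly, the inequalities pass to the limit. □

A probability measure satisfying $(B_n)$ for all $n$ is called (weakly) *bell-shaped*. We need the following result of Kwaśnicki (2020) and Kwaśnicki and Simon (2022, Theorems 1.1 and 1.3, Remark 1.2, Proposition 1.8 and Corollary 2.1). The bell-shaped probability measures are those whose Fourier transform, for $\xi\ne0$, is

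$$\exp\Big\{-a\xi^2-ib\xi+c+\int\Big[\frac1{i\xi+s}-\Big(\frac1s-\frac{i\xi}{s^2}\Big)1_{\{|s|\ge1\}}\Big]\chi(s)\,ds\Big\},$$

where $a\ge0$, $b$ is real, $c$ is a normalizing constant, and:

- $s\chi(s)\ge0$ and $\int|\chi(s)|\min(|s|^{-1},|s|^{-3})\,ds<\infty$;
- $\chi-l$ changes sign at most once for each integer $l$.

Every such $\chi$ occurs. It is determined almost everywhere by the measure, and it adds under convolution. If $\chi$ is nondecreasing, integer valued and zero near 0, a density with this transform is a Pólya frequency function, meaning that its location kernel is totally positive of all orders.

COROLLARY 4.7. *Exact oscillation holds for all $p$ and all $(p+1)$-point $P$ if and only if $f$ is bell-shaped. It holds for all $p$ and all $P$ if and only if $f$ is a Pólya frequency function.*

PROOF. The first statement follows from Theorem 4.5. For the second, by Theorem 4.2 and Section 2.2, it remains to show that a density satisfying every $(L_n)$ is a Pólya frequency function.

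Such an $f$ is bell-shaped; let $\chi$ be its function. Let $\nu$ be any bell-shaped probability measure. By (6), $\nu_\varepsilon^{(n)}$ annihilates the polynomials of degree less than $n$. Theorem 3.3 then gives $S(f_\varepsilon*\nu_\varepsilon^{(n)})\le n$, so $f*\nu$ is bell-shaped. In particular, for each compact $E\subset(0,\infty)$, the function $\chi+1_E$ satisfies the level crossing condition up to a null set.

Fix an integer $l\ge1$ and $s>0$. The sets

$$\{t\in(0,s):\chi(t)>l-1\}\quad\text{and}\quad\{t>s:\chi(t)<l\}$$

cannot both have positive measure. Otherwise, take $E$ of positive measure inside the first. Then $\chi+1_E-l$ is negative on $(-\infty,0)$, positive on $E$ and negative on the second set.

It follows that there is $s_l\in[0,\infty]$ such that, almost everywhere, $\chi\le l-1$ on $(0,s_l)$ and $\chi\ge l$ on $(s_l,\infty)$. Hence $\chi=\sum_l1_{(s_l,\infty)}$ almost everywhere on $(0,\infty)$, and integrability gives $s_1>0$. The negative half-line is treated in the same way. □

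**5. Location mixtures with an unknown normal variance.** Suppose that the component density is $f_\tau=f*\phi_\tau$, with $\tau>0$ unknown, and that $Q$ has $p+1$ support points. There are a unique $p$-point distribution $Q^*$ and a unique $\tau^*>\tau$ such that $Q$ and $Q^**\phi_{\tau^*-\tau}$ have the same moments through order $2p$ [Lindsay (1989); Lindsay and Roeder (1997), Theorem 4.1]. The normal case of the next result is Theorem 4.2 of Lindsay and Roeder, whose convolution argument we follow.

THEOREM 5.1. *If $f$ satisfies $(L_{2p+2})$, then $f_\tau*Q-f_{\tau^*}*Q^*$ has $2p+1$ or $2p+2$ sign changes. If, in addition, the moment generating function of $f$ is finite everywhere, there are exactly $2p+2$, in the order $(-,+,\ldots,+,-)$.*

PROOF. The difference is $f_\tau*\sigma$, where $\sigma=Q-Q^**\phi_{\tau^*-\tau}$. The positive part of $\sigma$ consists of $p+1$ atoms, so $S(\sigma)\le2p+2$. Theorem 3.3 with $n=2p+2$ gives the upper bound.

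Being log-concave, $f_\tau$ has all moments and an analytic characteristic function. So $f_\tau*\sigma$ is nonzero and annihilates the polynomials of degree at most $2p$. This gives the lower bound.

Under the additional assumption, $(\log f_\tau)'(x)\to-\infty$ as $x\to\infty$. Let $b$ be the largest support point of $Q$, and let $c>0$ be the mass that $Q^**\phi_{\tau^*-\tau}$ gives to $[b+1,b+2]$. For large $x$,

$$f_\tau*\sigma(x)\le f_\tau(x-b)-c\,f_\tau(x-b-1)<0.$$

The left tail is negative for the same reason, so the number of sign changes is even. □

**6. Applications.** For $p=1$, Proposition 4.3 shows that Shaked's two crossings occur whenever $f$ is absolutely continuous and unimodal, with $|f'|$ log-concave on each side of the mode. This includes the densities proportional to $\exp(-|x|^\beta)$, $\beta\ge1$.

For general $p$, exact oscillation holds for every $P$ when $f$ is a B-spline of degree at least $2p-1$ with distinct knots. It also holds when $f$ is proportional to $x^a(1-x)^b$ on $(0,1)$ with $a,b\ge2p-1$. By Rodrigues' formula, $f^{(2p-1)}$ is then $x^{a-2p+1}(1-x)^{b-2p+1}$ times a Jacobi polynomial of degree $2p-1$ with simple roots in $(0,1)$, so its $2p$ lobes are log-concave.

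Student densities and nonnormal stable densities are bell-shaped [Kwaśnicki (2020)], but their tails rule out $(L_1)$. For these kernels and every $p$, a fit that is one component short leaves exactly $2p$ sign changes. For some mixtures, a fit that is two components short leaves more. Extra crossings in a residual plot are therefore not in themselves evidence against such a kernel. The inequalities of Theorem 4.6 remain valid for every $P$.

Theorem 4.6 also says where to look in the normal model with unit variance. Suppose that the two-point fit has support $m\pm a$. With $y=x-m$, $\psi(x)$ is a positive multiple of

$$\phi_1(y)\big[ay\cosh(ay)-(1+a^2)\sinh(ay)\big].$$

Let $z$ be the positive root of $(1+a^2)\tanh(az)=az$. Every $P$ with more than two components that yields this fit satisfies

$$\Delta(m-z)<0,\qquad\Delta(m)>0,\qquad\Delta(m+z)<0.$$
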